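# Counting Systematic BCH-DFT Frames: Variance, Conditioning, and a Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(n,k)$ discrete Fourier transform (DFT) frame with consecutive frequencies has $\binom nk$ systematic forms, one for each placement of the data samples. Earlier work looks for the best and the worst of them. We ask how many of them meet a given performance requirement. We prove that the fraction whose codeword variance is at most $V$ times the data variance is
$$\exp\big(-(2\pi^4+o(1))\,\tau\big),\qquad \tau=\frac{k(n-k)}{n\ln^2V},$$
whenever $V$ and $\tau$ tend to infinity. The estimate is uniform in the rate, and $V$ may grow arbitrarily slowly with the block length. For $k\le n/2$, the same formula counts the frames whose ratio of frame bounds is at most $V$. As an application, a $k\times k$ Vandermonde matrix with independent uniform nodes on the unit circle has condition number at most $K$ with probability $\exp(-(\pi^4/2+o(1))k/\ln^2K)$, provided that $K\to\infty$ and $\ln K=o(\sqrt k)$.

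## I. Introduction

A frame represents a signal by more coefficients than its dimension, and the extra coefficients protect it against quantization noise and erasures [2]. The frames formed by $k$ cyclically consecutive columns of the DFT matrix of size $n$ generate the Bose-Chaudhuri-Hocquenghem (BCH) DFT codes. These are the only DFT frames considered in this paper.

For use in distributed source coding, Vaezi and Labeau [1] introduced *systematic* DFT frames, whose codewords carry the data unchanged in $k$ chosen positions. Every choice of positions is algebraically valid, but the choice determines the variance of the codewords, and hence the range that the quantizer must cover. They studied the best and worst choices and identified the tight ones. They also began to classify all $\binom nk$ choices by performance.

That classification suggests a question which, to our knowledge, has not been asked: *how many of the $\binom nk$ systematic frames increase the variance by a factor of at most $V$?* The same number counts the patterns of $n-k$ erasures from which the original code recovers with noise gain at most $V$.

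Existing results describe three other parts of the picture.

- **Contiguous positions** are exponentially ill-conditioned [3], and Shah and Urschel [4] found the exact rate.
- **Individual well-conditioned configurations** are supplied by perturbation theorems of Kadec type [5]. On the line they are characterized by Pavlov's theorem [6], whose quantitative side was studied by Alemany and Nitzan [7].
- **Typical configurations** are bad. Tucci and Whiting [8] showed that the Gram matrix of a random $k\times k$ Vandermonde matrix has, with high probability, an eigenvalue that is exponentially small in $\sqrt k$. Haikin and Zamir [9] discuss the resulting amplification in analog coding.

None of these gives the number of good configurations. Our main result, Theorem 5, determines its exponent. With $\tau$ as in the abstract and $\mu=\min\{\ln V,\tau\}$ larger than an absolute constant, the number of systematic frames with variance gain at most $V$ is
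$$\binom nk\exp\Big(-2\pi^4\tau\,\big(1+O(\mu^{-1/20})\big)\Big). \tag{1}$$
The implied constant is absolute. In particular, (1) applies when $V$ is a large constant and $n\to\infty$ at a fixed rate. The good frames then carry all but about $2\pi^4k(n-k)/(n\ln V)^2$ nats per sample of the entropy of an unconstrained placement.

The closest earlier work is [8]. From it we take the idea of studying the polynomial that vanishes at the nodes, and of relating its logarithm to a Brownian bridge. Estimating that polynomial slightly off the circle is customary in the theory of exponential bases [6].

Two obstacles separate these ideas from (1). First, the eigenvalue bounds in [8] lose powers of the dimension, which is too much when $V$ is a constant. We prove bounds with no such loss. Second, the event in question can be exponentially rare in $n$, so convergence in distribution says nothing about it. The small deviation theory of random walks [10] does not apply directly either. What has to be confined is the *conjugate function* of a walk, and each value of that function depends on every step.

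Section II collects the tools. Section III defines systematic frames and attaches a potential to each of them. Section IV relates this potential to the eigenvalues. Section V contains the count, Section VI gives applications, and Section VII concludes. The two probabilistic proofs are in the Appendix.

Throughout, $(\cdot)^H$ is the conjugate transpose, $\mathrm i=\sqrt{-1}$, and $\operatorname{osc}f=\sup f-\inf f$. For a polynomial $p$, the norm $\|p\|$ is the Euclidean norm of its coefficients. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are absolute as well.

## II. Definitions and Preliminaries

In this section, $k\ge2$.

**Definition 1.** Let $\mathbb T=\mathbb R/k\mathbb Z$, with Lebesgue measure of total mass $k$, and put
$$e(x)=e^{2\pi \mathrm ix/k},\qquad r=e^{-2\pi/k},\qquad \hat f(m)=\frac1k\int_{\mathbb T} f(x)e(-mx)\,dx .$$
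The *conjugation* $\mathcal H$ multiplies $\hat f(m)$ by $-\mathrm i\operatorname{sgn}m$. The *smoothing* $\mathcal P$ multiplies $\hat f(m)$ by $r^{|m|}$. Equivalently, $\mathcal P$ convolves the periodic function $f$ with $1/(\pi(1+y^2))$ on $\mathbb R$. We write $\mathcal U=\pi\mathcal H\mathcal P$.

We use five known results.

**Proposition 1** (Kolmogorov's inequality [11]). *For $f\in L^1(\mathbb T)$ and $t>0$, the set $\{|\mathcal Hf|>t\}$ has measure at most $C\|f\|_1/t$.*

**Proposition 2** (Large sieve [12]). *If the points of $S\subset\mathbb T$ are at mutual distances at least $\delta$, and $\deg p<k$, then*
$$\frac1k\sum_{s\in S}|p(e(s))|^2\le(1+\delta^{-1})\|p\|^2 .$$

**Proposition 3** (Anderson and Khatri–Šidák inequalities; see [13]). *Let $Y$ be a centered Gaussian vector in a separable Banach space, and let $\mathcal C$ be a closed, convex, symmetric set. For every vector $z$, continuous linear functional $\xi$, and $a>0$,*
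$$\mathbb P(Y+z\in\mathcal C)\le\mathbb P(Y\in\mathcal C),$$
$$\mathbb P(Y\in\mathcal C,\ |\xi(Y)|\le a)\ge\mathbb P(Y\in\mathcal C)\,\mathbb P(|\xi(Y)|\le a).$$

**Proposition 4** (Sakhanenko's coupling [14], for bounded variables). *Let $\xi_1,\dots,\xi_m$ be independent and centered, with $|\xi_j|\le1$. They can be coupled with independent centered Gaussian variables $\eta_j$ of the same variances so that*
$$\mathbb E\exp\Big(c\max_{l\le m}\Big|\sum_{j\le l}(\xi_j-\eta_j)\Big|\Big)\le2+\sum_j\mathbb E\xi_j^2 .$$

**Proposition 5** (Brownian estimates [15]). *Let $B$ be a standard Brownian motion on $[0,T]$, let $B^\circ(x)=B(x)-xB(T)/T$ be its bridge, and let $b>0$.*

i. *$\mathbb P(\max|B^\circ|>b)\le2e^{-2b^2/T}$.*

ii. *If $b^2\le T$, then $\mathbb P(\max|B^\circ|\le b/2)\ge e^{-\pi^2T/(2b^2)}$.*

iii. *$B$ stays in any given interval of length $b$ with probability at most $\frac4\pi e^{-\pi^2T/(2b^2)}$.*

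Let $0<\epsilon<1$. A path that starts at $0$ and has oscillation at most $b$ lies in one of $O(1/\epsilon)$ fixed intervals of length $(1+\epsilon)b$. Part iii therefore gives
$$\mathbb P(\operatorname{osc}B\le b)\le\frac C\epsilon\exp\Big(-\frac{\pi^2T}{2(1+\epsilon)^2b^2}\Big). \tag{2}$$

The first lemma below is a classical property of the bridge.

**Lemma 1.** *Let $B^\circ$ be a bridge on $[0,k]$, viewed as a function on $\mathbb T$. Then $X=\mathcal HB^\circ$ has a continuous version. For each $\theta$, the process $X(\theta+\cdot)-X(\theta)$ is again a bridge on $[0,k]$.*

*Proof.* For $m\ge1$, the Fourier coefficients of $B^\circ$ are $(2\pi \mathrm im)^{-1}\int_0^k e(-mx)\,dB(x)$. They are independent, circularly symmetric complex Gaussian variables. Conjugation and translation multiply them by constants of modulus one. Hence $X(\theta+\cdot)$ has the law of $B^\circ$ minus its mean value. ∎

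**Lemma 2.** *Suppose that $|f|\le a$ on $\mathbb T$, and that $|\int_If|\le aL$ for every arc $I$, where $L\ge2$. Then $|\mathcal Uf|\le Ca\ln L$ on $\mathbb T$.*

*Proof.* Let
$$g(y)=\ln|1-re(y)|=-\sum_{m\ne0}\frac{r^{|m|}}{2|m|}e(my). \tag{3}$$
Comparing Fourier coefficients gives $\mathcal Uf(x)=\int_{-k/2}^{k/2}g'(y)f(x-y)\,dy$. For $|y|\le k/2$ we have $|1-re(y)|\ge c(1+|y|)/k$, so
$$|g'(y)|\le \frac C{1+|y|},\qquad |g''(y)|\le \frac C{(1+|y|)^2}.$$
The range $|y|\le L$ contributes at most $Ca\ln L$. If $L<k/2$, integration by parts bounds the rest by $CaL\big(k^{-1}+\int_L^\infty y^{-2}dy\big)\le Ca$. ∎

## III. Systematic DFT Frames

### A. Construction and Performance Measures

Let $1\le k<n$, and let $\rho=k/n$ be the rate. We place the $n$ codeword positions at the *sites* $\rho(t+\frac12)\in\mathbb T$, $0\le t<n$. In these units the data samples have mean spacing one.

Let $G$ be the $n\times k$ matrix with entries $k^{-1/2}e(js)$, where $s$ is a site and $0\le j<k$. The generator matrix of a real or complex BCH-DFT code, as given in [1], differs from $G$ by a diagonal unitary factor on the left and a unitary factor on the right. These factors do not affect the eigenvalues below.

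**Definition 2.** A *pattern* is a set $S$ of $k$ sites. Its *systematic frame* is $G_{\rm sys}=GG_S^{-1}$, where $G_S$ is the Vandermonde matrix formed by the rows in $S$. Let $\lambda_1\ge\dots\ge\lambda_k>0$ be the eigenvalues of $G_SG_S^H$. The *variance gain* and the *frame bound ratio* are
$$v(S)=\frac1k\sum_{j=1}^k\frac1{\lambda_j},\qquad \kappa(S)=\frac{\lambda_1}{\lambda_k}.$$

Since $G^HG=\frac nkI$, the frame operator $G_{\rm sys}^HG_{\rm sys}$ has eigenvalues $n/(k\lambda_j)$. Thus $\kappa$ is the ratio of its optimal frame bounds. For white data, $v$ is the average codeword variance divided by the data variance [1]. The $\lambda_j$ have mean one, so
$$1\le v(S)\le1/\lambda_k\le\kappa(S). \tag{4}$$
We write $P_v(V)$ and $P_\kappa(V)$ for the fractions of the $\binom nk$ patterns with $v(S)\le V$ and $\kappa(S)\le V$, respectively.

### B. Complementary Patterns

The next lemma reduces high rates to low rates. It uses the same complementation argument as [1, Theorem 4].

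**Lemma 3.** *Let $k>n/2$, and regard the complement $S^c$ as a pattern of the $(n,n-k)$ frame. Then*
$$v(S)=v(S^c)+2\rho-1,\qquad (1-\rho)\kappa(S)=1/\lambda_{\min}(S^c).$$

*Proof.* Partition the unitary DFT matrix into blocks $U_{ab}$. Split the rows into $S$ and $S^c$, and the columns into the first $k$ and the last $n-k$. Then
$$U_{11}^HU_{11}=I-U_{21}^HU_{21},\qquad U_{22}U_{22}^H=I-U_{21}U_{21}^H.$$
So the numbers $\rho\lambda_j(S)$ consist of the numbers $(1-\rho)\lambda_j(S^c)$, which are at most one, together with $2k-n$ ones. Summing reciprocals gives the first identity. Dividing the largest number by the smallest gives the second. ∎

### C. The Potential of a Pattern

From now on, $k\ge2$.

**Definition 3.** The *node polynomial*, the *potential*, and the *counting function* of $S$ are
$$F(z)=\prod_{s\in S}(z-e(s)),\qquad u(x)=\ln|F(re(x))|,\qquad W(x)=\#(S\cap[0,x])-x .$$

We have $W(0)=W(k)=0$, so $W$ is a function on $\mathbb T$. For $m\neq0$, its Fourier coefficients are $\hat W(m)=(2\pi \mathrm im)^{-1}\sum_se(-ms)$. Also $u(x)=\sum_sg(x-s)$. Comparison with (3) gives
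$$u=\mathcal UW. \tag{5}$$
The function $W$ measures how unevenly the data are spaced. The next section shows that performance is controlled by its conjugate $u$.

## IV. Bounds on the Eigenvalues

A small variance gain forces the potential to oscillate little, locally and outside a small set.

**Theorem 1.** *For every pattern $S$ there are nonnegative continuous functions $\Lambda$ and $D$ on $\mathbb T$, with mean values at most $v(S)$ and $1$, respectively, such that for all real $x,y$,*
$$e^{u(y)-u(x)}\le1+2\pi|x-y|\sqrt{\Lambda(y)D(x)} . \tag{6}$$

*Proof.* Let $\ell_s$ be the Lagrange polynomials of the nodes $e(s)$. Their coefficient vectors are the columns of $k^{-1/2}G_S^{-1}$, so $\sum_s\|\ell_s\|^2=v(S)$. Put
$$\Lambda(y)=\sum_s|\ell_s(re(y))|^2,\qquad D(x)=\frac1{k^2}\sum_s\frac1{|re(x)-e(s)|^2}.$$
By Parseval's identity, $\Lambda$ has mean at most $v(S)$, and $D$ has mean $1/(k(1-r^2))\le1$.

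Fix $z=re(x)$. The polynomial $w\mapsto(F(w)-F(z))/(w-z)$ has degree $k-1$ and equals $F(z)/(z-e(s))$ at $e(s)$. Lagrange interpolation gives
$$\frac{F(w)}{F(z)}=1+(w-z)\sum_s\frac{\ell_s(w)}{z-e(s)}.$$
Take $w=re(y)$, use $|w-z|\le2\pi|x-y|/k$, and apply the Cauchy–Schwarz inequality. ∎

Conversely, a potential of small oscillation gives a well-conditioned frame, provided that the data do not crowd together.

**Theorem 2.** *Suppose that the points of a pattern $S$ are at mutual distances at least $\delta\in(0,1]$, and that every arc $(x,x+1]$ contains at most $Q$ of them. Then*
$$\ln\kappa(S)\le2\operatorname{osc}u+CQ\ln(2/\delta).$$

*Proof.* Let $s,s'\in S$ be at distance $d>0$. We have $|e(s)-e(s')|\ge4d/k$ and $1-r\le2\pi/k$, so
$$\frac{|re(s)-e(s')|^2}{|e(s)-e(s')|^2}=r+\frac{(1-r)^2}{|e(s)-e(s')|^2}\le1+\frac{\pi^2}{4d^2}.$$
For fixed $s$ and each $j\ge0$, there are $O(Q)$ points $s'$ with $j\le d<j+1$. Multiplying over $s'\neq s$ gives
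$$e^{u(s)}\le\frac{2\pi}k\,|F'(e(s))|\,e^{A},\qquad A=CQ\ln(2/\delta). \tag{7}$$

Let $\deg p<k$, and put $\gamma_s=p(e(s))/F'(e(s))$. For $|z|<1$,
$$p(z)=F(z)\sum_s\frac{\gamma_s}{z-e(s)}=-F(z)\sum_{m\ge0}z^m\sum_s\gamma_se(-(m+1)s).$$
Over any $k$ consecutive values of $m$, the squared moduli of the inner sums total at most $k\lambda_1\sum_s|\gamma_s|^2$. Take mean squares on $|z|=r$, and use $r^{2k}=e^{-4\pi}$ and (7). This gives
$$e^{-4\pi}\|p\|^2\le2k\lambda_1e^{2\max u}\sum_s|\gamma_s|^2\le C\lambda_1e^{2\operatorname{osc}u+2A}\cdot\frac1k\sum_s|p(e(s))|^2 .$$
The minimum of $\frac1k\sum_s|p(e(s))|^2$ over $\|p\|=1$ is $\lambda_k$. Hence $\kappa\le C\lambda_1^2e^{2\operatorname{osc}u+2A}$. Finally, $\lambda_1\le2/\delta$ by Proposition 2. ∎

Neither bound contains a factor that depends on $n$ or $k$.

## V. Main Results on the Number of Systematic Frames

For $V>1$, set
$$\tau=\frac{k(n-k)}{n\ln^2V},\qquad \mu=\min\{\ln V,\tau\},\qquad \epsilon=\mu^{-1/20}. \tag{8}$$
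Let $\mu_0$ be a sufficiently large absolute constant.

The following heuristic explains the constant $2\pi^4$. For a random pattern, $W$ resembles $\sqrt{1-\rho}$ times a bridge on $[0,k]$. By (5) and Lemma 1, $u$ then resembles $\pi\sqrt{1-\rho}$ times another bridge. Section IV suggests that a frame is good when $\operatorname{osc}u\le\frac12\ln V$. This confines the second bridge to a band of width $b=\ln V/(2\pi\sqrt{1-\rho})$, and the corresponding exponent in Proposition 5 is $\pi^2k/(2b^2)=2\pi^4\tau$. The next two theorems prove this prediction.

**Theorem 3.** *If $k\le n/2$ and $\mu\ge\mu_0$, then $\ln P_v(V)\le-2\pi^4\tau(1-C\epsilon)$.*

*Proof.* See Appendix A. ∎

**Theorem 4.** *If $k\le n/2$ and $\mu\ge\mu_0$, then $\ln P_\kappa(V)\ge-2\pi^4\tau(1+C\epsilon)$.*

*Proof.* See Appendix B. ∎

**Theorem 5.** *For all $n>k$ and $V>1$ such that $\mu$ exceeds an absolute constant,*
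$$\ln P_v(V)=-2\pi^4\,\frac{k(n-k)}{n\ln^2V}\,\big(1+O(\mu^{-1/20})\big). \tag{9}$$
*If $k\le n/2$, the same formula holds for $\ln P_\kappa(V)$. If $k>n/2$, it holds for $\ln P_\kappa\big(V/(1-\rho)\big)$.*

*Proof.* By (4), $P_\kappa(V)\le P_v(V)$. For $k\le n/2$, Theorems 3 and 4 therefore give both claims. They also give (9) for the fraction of patterns with $1/\lambda_{\min}\le V$, which lies between the two.

For $k>n/2$, apply Lemma 3. The parameter $\tau$ is unchanged when $k$ is replaced by $n-k$. Replacing $V$ by $V-(2\rho-1)$ changes it by a factor $1+O(1/V)$, which the error term absorbs. ∎

*Remark 1.* Suppose that $V\to\infty$ and $k(n-k)/n\to\infty$. Then $P_v(V)\to0$ if and only if $\tau\to\infty$. Indeed, along a subsequence with bounded $\tau$, we may decrease $V$ until $\tau$ equals a large constant. Then (9) and the monotonicity of $P_v$ bound $P_v(V)$ away from zero. So the theorem covers all large thresholds at which good frames are rare.

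*Remark 2.* The exponent $1/20$ and the constants have not been optimized. The theorem gives no information for $V$ close to one, or for short codes such as those tabulated in [1].

## VI. Applications

### A. Ranking the Systematic Frames

Inverting (9) gives the performance of a frame from its rank.

**Corollary 1.** *List the patterns in increasing order of $v$. Suppose that $x\to\infty$ and $x=o(k(n-k)/n)$. Then the pattern in position $\lceil e^{-x}\binom nk\rceil$ satisfies*
$$\ln v=(1+o(1))\,\pi^2\sqrt{\frac{2k(n-k)}{nx}} .$$

*Proof.* Fix $\eta\in(0,1)$, and let $\ln V_\pm=(1\pm\eta)\pi^2\sqrt{2k(n-k)/(nx)}$. For both thresholds $\mu\to\infty$. By (9), eventually $P_v(V_-)<e^{-x}<P_v(V_+)$. ∎

### B. Prescribed Data Positions

Sometimes the data positions are imposed on the encoder, as in analog coding of a source with erasures [9]. The encoder can then permute the positions by an interleaver chosen from a fixed list, and send the index of that interleaver. Let $I(V)$ be the least size of a list such that every pattern is mapped, by some member of the list, to a pattern with $v\le V$.

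**Corollary 2.** *Fix $\rho_0\in(0,1)$, and fix $V$ larger than an absolute constant. As $n\to\infty$ with $k/n\to\rho_0$, every limit point of $-\frac1n\ln P_v(V)$, and every limit point of $\frac1n\ln I(V)$, equals*
$$\frac{2\pi^4\rho_0(1-\rho_0)}{\ln^2V}\,\big(1+O((\ln V)^{-1/20})\big).$$

*Proof.* Eventually $\mu=\ln V$, so the first claim follows from (9). Each permutation serves a fraction $P_v(V)$ of the patterns, so $I(V)\ge1/P_v(V)$. A list of $\lceil n/P_v(V)\rceil$ independent uniform permutations fails for a given pattern with probability at most $e^{-n}$. There are fewer than $2^n$ patterns, so $I(V)\le\lceil n/P_v(V)\rceil$. ∎

For comparison, binary sequences whose running digital sum takes at most $L$ values have capacity $\ln(2\cos\frac\pi{L+1})$ [16]. At rate one half and to leading order, the constraint $v\le V$ thus costs as much entropy as that constraint does with $L\approx(\ln V)/\pi$.

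### C. Random Vandermonde Matrices

Because (9) is uniform in the rate, it passes to the model of [8].

**Corollary 3.** *Let $M$ be a $k\times k$ Vandermonde matrix whose nodes are independent and uniform on the unit circle. If $K\to\infty$ and $\ln K=o(\sqrt k)$, then*
$$\ln\mathbb P\big(\|M\|_2\|M^{-1}\|_2\le K\big)=-(1+o(1))\frac{\pi^4k}{2\ln^2K}.$$

*Proof.* The squared condition number is $\kappa$, and $1/\kappa$ is a continuous function of the nodes. Fix $k$ and let $n\to\infty$. A uniform pattern, listed in random order, converges in distribution to $k$ independent uniform points. Hence
$$\limsup_nP_\kappa(K^2)\le\mathbb P(\kappa\le K^2)\le\mathbb P(\kappa<2K^2)\le\liminf_nP_\kappa(2K^2).$$
Apply Theorem 5 at both ends. ∎

## VII. Conclusions

We have determined the leading exponent of the fraction of systematic BCH-DFT frames with variance gain at most $V$, at every rate, when $V$ and $k(n-k)/(n\ln^2V)$ are large. At rates up to one half, bounding the ratio of the frame bounds by $V$ has the same leading cost as bounding the variance gain by $V$. In both cases the cost is that of confining the conjugate of the counting function to a band.

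Two questions remain open here. We have not shown that $\frac1n\ln P_v(V)$ converges for a fixed rate and a fixed $V$. Also, the proofs rely on the node polynomial, so they do not treat DFT frames with general frequency sets.

## Appendix

In both proofs, $S$ is a uniformly random pattern, $k\le n/2$, and $\mu$ is large. Put $R=\frac12\ln V$ and $\sigma=\sqrt{1-\rho}$. From (8),
$$R\ge\tfrac12\epsilon^{-20},\qquad \epsilon^{-20}\le\tau\le\frac k{R^2}\le8\tau,\qquad 2\pi^4\tau=\frac{\pi^4\sigma^2k}{2R^2}. \tag{10}$$

A *slot* is an interval of length $\rho$ centered at a site. For $1\le h\le k$, an *$h$-partition* divides $[0,k]$ into intervals, called *cells*, which are unions of slots and have lengths in $[h,3h]$. One is obtained by taking $\lceil h/\rho\rceil$ slots at a time and attaching the remainder to the last cell.

### A. Proof of Theorem 3

Set
$$N=\lfloor\epsilon^2k/R^2\rfloor,\quad q=\lceil\epsilon^{-5}\rceil,\quad T=k/N,\quad h=T/q,\quad J=Nq.$$
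By (10), $h\asymp\epsilon^3R^2$ and $R\le h\le T\le R^3$. We extend a function $f$ on $[0,k]$ to the line by $f(x+k)=f(x)+f(k)-f(0)$. Its increment $\Delta f(x)=f(x+h)-f(x)$ is then a function on $\mathbb T$.

*Step 1: Coupling with a Brownian motion.* Order the sites uniformly at random, and let $S$ consist of the first $k$. Let $k^*$ be an independent binomial variable with parameters $n$ and $\rho$, and let $S^*$ consist of the first $k^*$ sites. Each site belongs to $S^*$ independently with probability $\rho$. By Chebyshev's inequality, the event $|k^*-k|\le2\sqrt k$ has probability at least $3/4$. This event is independent of $S$.

Put $W^*(x)=\#(S^*\cap[0,x])-x$. Its increments over the slots are independent, centered, and bounded by one. Their variance is $\rho\sigma^2$.

Take an $h$-partition, which has at most $J$ cells, and apply Proposition 4 independently in each cell. Fill in the slots with independent Brownian bridges. This produces a standard Brownian motion $B$ on $[0,k]$ for which the oscillations $M_i$ of $W^*-\sigma B$ on the cells are independent.

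Within a slot, $W^*$ moves by at most one. Also, $B$ moves by at most twice its largest oscillation over the $O(h)$ unit subintervals of the cell, and the exponential of that maximum has expectation $O(h)$. Proposition 4 and the Cauchy–Schwarz inequality thus give $\mathbb Ee^{cM_i}\le Ch$. By Markov's inequality, for a large absolute constant $C_1$,
$$\mathbb P\Big(\sum_iM_i>C_1J\ln h\Big)\le e^{-J}.$$

Let $\Omega$ be the event that $v(S)\le V$, $|k^*-k|\le2\sqrt k$, and $\sum_iM_i\le C_1J\ln h$. Then
$$\mathbb P(\Omega)\ge\tfrac34P_v(V)-e^{-J}. \tag{11}$$

*Step 2: Passing to the potential.* An arc of length $h$ lies in two consecutive cells. So, on $\Omega$,
$$\|\Delta W^*-\sigma\Delta B\|_1\le6h\sum_iM_i\le Ck\ln h,\qquad \|\Delta W-\Delta W^*\|_1\le2h\sqrt k .$$
The function $\Delta W+h$ is a sum of $k$ indicators of arcs of length $h$. Therefore
$$\|\mathcal P\Delta W-\Delta W\|_1\le k\int_{\mathbb R}\frac{2\min\{|y|,h\}}{\pi(1+y^2)}\,dy\le Ck\ln h .$$
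By (10), $(\ln h)/R\le C\epsilon^{13}$ and $h/(R\sqrt k)\le C\epsilon^{13}$. Adding the three estimates gives
$$\|\mathcal P\Delta W-\sigma\Delta B\|_1\le C\epsilon^{13}kR\quad\text{on }\Omega. \tag{12}$$

Let $X=\mathcal HB^\circ$, as in Lemma 1. The difference $\Delta B-\Delta B^\circ$ is constant, and $\mathcal H$ annihilates constants. By (5),
$$\Delta u-\pi\sigma\Delta X=\pi\mathcal H(\mathcal P\Delta W-\sigma\Delta B)\quad\text{a.e.} \tag{13}$$
Call $x\in\mathbb T$ *bad* if
$$|\Delta u(x)-\pi\sigma\Delta X(x)|>\epsilon R/q,\quad\text{or}\quad\Lambda(x)>RV,\quad\text{or}\quad D(x)>R,$$
where $\Lambda$ and $D$ come from Theorem 1. On $\Omega$, Proposition 1 with (12) and (13) shows that the first condition holds on a set of measure at most $C\epsilon^7k$. Each of the other two holds on a set of measure at most $k/R$. Hence the bad set has measure at most $C\epsilon^7k$.

*Step 3: Most windows are narrow.* For $\theta\in\mathbb T$ and $0\le l<N$, the $l$th *window* consists of the points $\theta+lT+jh$, $0\le j\le q$. Call it *narrow* if the oscillation of $\pi\sigma X$ over these points is at most $(1+2\epsilon)R$.

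A window without bad points is narrow. Indeed, for any two of its points, (6) gives
$$u(y)-u(x)\le\ln(1+2\pi TRe^R)\le(1+\epsilon)R .$$
Across at most $q$ steps, the increments of $u$ and $\pi\sigma X$ differ by a total of at most $\epsilon R$.

Fix an outcome in $\Omega$, and choose $\theta$ uniformly. The expected number of windows containing a bad point is at most $N(q+1)C\epsilon^7\le C\epsilon^2N$. So, for at least half of all $\theta$, at most $\epsilon N/2$ windows fail to be narrow.

Let $\mathcal A_\theta$ be the event that at least $(1-\epsilon)N$ of the first $N-1$ windows are narrow. By Lemma 1, its probability does not depend on $\theta$. Since $\epsilon N\ge2$, Fubini's theorem gives
$$\mathbb P(\Omega)\le2\,\mathbb P(\mathcal A_0). \tag{14}$$

*Step 4: The Gaussian estimate.* The event $\mathcal A_0$ depends on the bridge $X-X(0)$ only on $[0,k-T]$. On that interval, the law of the bridge has density at most $\sqrt{k/T}=\sqrt N$ with respect to Wiener measure. Under Wiener measure, the windows are narrow independently, each with the same probability $p_0$. Thus
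$$\mathbb P(\mathcal A_0)\le\sqrt N\,2^N p_0^{(1-\epsilon)N}. \tag{15}$$

The deviations of a Brownian motion from its $q$ chords in a window are bridges, independent of its values at the window points. By Proposition 5(i), they are all at most $\epsilon R/(\pi\sigma)$ in modulus with probability at least $1-2qe^{-c/\epsilon}\ge\frac12$. Together with (2), this gives
$$p_0\le2\,\mathbb P\Big(\operatorname{osc}_{[0,T]}B\le\frac{(1+4\epsilon)R}{\pi\sigma}\Big)\le\frac C\epsilon\exp\Big(-(1-C\epsilon)\frac{\pi^4\sigma^2T}{2R^2}\Big).$$
We have $NT=k$ and $N\ln(C/\epsilon)\le C\epsilon\tau$. So (10) and (15) yield
$$\ln\mathbb P(\mathcal A_0)\le-2\pi^4\tau(1-C\epsilon).$$
Finally, $J\ge\frac12\epsilon^{-3}\tau\ge2\pi^4\tau$. The theorem now follows from (11) and (14). ∎

### B. Proof of Theorem 4

We start from Gaussian paths with a confined potential, round them to cell counts, and then place the data inside the cells. To apply Lemma 2, we must keep both the error and its integral bounded. Two familiar devices achieve this: the error feedback of sigma-delta quantization [17], and the polarity switching used in dc-free codes [18].

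In this proof, let
$$h=R^{3/2},\qquad a=\sqrt h\,\ln R .$$
Take an $h$-partition $0=x_0<\dots<x_J=k$. Its $i$th cell has length $h_i=x_i-x_{i-1}$ and contains $m_i=h_i/\rho\ge2h_i$ sites. Since $J\le k/h$, (10) gives
$$1+\frac JR+\frac{Ja^3}{h^2}\le 1+C\tau R^{-1/4}\ln^3R\le C\epsilon\tau . \tag{16}$$
For $y\in\mathbb R^{J-1}$, put $y_0=y_J=0$. Let $\bar y$ be the function on $\mathbb T$ that is linear on each cell and equals $y_i$ at $x_i$.

*Step 1: Gaussian paths.* Define
$$\mathcal K=\{y:\ \operatorname{osc}\,\mathcal U\bar y\le(1-\epsilon)R,\ \ |y_i-y_{i-1}|\le a\ \text{ for }1\le i\le J\}.$$
Let $B^\circ$ be a bridge on $[0,k]$, and let $Y_i=\sigma B^\circ(x_i)$. The process $\sigma B^\circ-\bar Y$ is independent of $Y$. Moreover, $\mathcal P$ does not increase oscillation. Anderson's inequality, Lemma 1, and Proposition 5(ii) therefore give
$$\begin{aligned}\mathbb P\big(\operatorname{osc}\,\mathcal U\bar Y\le(1-\epsilon)R\big)&\ge\mathbb P\big(\sigma\operatorname{osc}\,\mathcal UB^\circ\le(1-\epsilon)R\big)\\&\ge\mathbb P\big(\pi\sigma\operatorname{osc}B^\circ\le(1-\epsilon)R\big)\\&\ge e^{-2\pi^4\tau/(1-\epsilon)^2}.\end{aligned}$$

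Each event $|Y_i-Y_{i-1}|\le a$ has probability at least $1-2e^{-a^2/(6h)}\ge e^{-1/R}$. Apply the Khatri–Šidák inequality $J$ times and use (16). This gives
$$\ln\mathbb P(Y\in\mathcal K)\ge-2\pi^4\tau(1+C\epsilon). \tag{17}$$

*Step 2: Rounding.* Let $c_i=(h_i+h_{i+1})/2$ for $1\le i<J$. Given $y$, choose successively the unique numbers $w_i\in\mathbb Z-x_i$ such that
$$t_i:=\sum_{j\le i}c_j(w_j-y_j)\in[-c_i/2,\,c_i/2).$$
Set $t_0=w_0=w_J=0$. Then $|w_i-y_i|=|t_i-t_{i-1}|/c_i\le2$ for $1\le i<J$. Also,
$$\int_0^{x_i}(\bar w-\bar y)=t_{i-1}+\tfrac12h_i(w_i-y_i)\qquad(1\le i\le J).$$
Consequently,
$$|\bar w-\bar y|\le2,\qquad\Big|\int_I(\bar w-\bar y)\Big|\le Ch\quad\text{for every arc }I. \tag{18}$$
For fixed $w$, the map $y\mapsto t$ is affine and triangular, with diagonal entries $-c_i$. So the set $\mathcal F_w$ of vectors that round to $w$ has volume one.

Let $\mathcal W$ be the set of roundings of the vectors in $\mathcal K$. For $w\in\mathcal W$, let $E_w$ be the event that $W(x_i)=w_i$ for all $i$. It says that cell $i$ contains $\nu_i=h_i+d_i$ data samples, where $d_i=w_i-w_{i-1}$. Here $|d_i|\le a+4$, so $\nu_i$ is an integer between $0$ and $2h_i\le m_i$.

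Write $b(\nu;m)=\binom m\nu\rho^\nu(1-\rho)^{m-\nu}$, and let $\varphi_t$ be the centered Gaussian density of variance $\sigma^2t$. The probability of $E_w$ and the density $f_Y$ of $Y$ are
$$\mathbb P(E_w)=\frac{\prod_ib(\nu_i;m_i)}{b(k;n)},\qquad f_Y(y)=\frac{\prod_i\varphi_{h_i}(y_i-y_{i-1})}{\varphi_k(0)}.$$
Stirling's formula gives, uniformly for $\rho\le\frac12$,
$$b(\nu_i;m_i)=\varphi_{h_i}(d_i)\exp\Big(O\Big(\frac{1+|d_i|}h+\frac{|d_i|^3}{h^2}\Big)\Big),\qquad b(k;n)=\varphi_k(0)\,e^{O(1/k)}.$$
For $y\in\mathcal F_w$, the increment $y_i-y_{i-1}$ differs from $d_i$ by at most $4$. This changes $\ln\varphi_{h_i}$ by $O(a/h)$, and $a/h\le a^3/h^2$. By (16), it follows that $\mathbb P(E_w)\ge e^{-C\epsilon\tau}f_Y(y)$ for every $y\in\mathcal F_w$.

Integrate over $\mathcal F_w$ and sum over $w$. The sets $\mathcal F_w$, $w\in\mathcal W$, cover $\mathcal K$, so
$$\sum_{w\in\mathcal W}\mathbb P(E_w)\ge e^{-C\epsilon\tau}\,\mathbb P(Y\in\mathcal K). \tag{19}$$

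*Step 3: Placing the data in the cells.* Fix $w\in\mathcal W$ and condition on $E_w$. The parts of $S$ in the different cells are now independent uniform subsets of sizes $\nu_i$. Put $\beta=W-\bar w$. On cell $i$,
$$\beta(x)=\#(S\cap[x_{i-1},x])-\nu_i\frac{x-x_{i-1}}{h_i}.$$
Let $\delta=R^{-3}$. Call a cell *regular* if $|\beta|\le a$ on it, and its data samples are at distance at least $\delta$ from each other and from its endpoints. We bound the probability of each way to fail.

- For fixed $x$, we have $|\mathbb E\beta(x)|\le1$. Hoeffding's inequality for sampling without replacement [19] gives $\mathbb P(|\beta(x)-\mathbb E\beta(x)|>a/2)\le2e^{-a^2/(2\nu_i)}$. Apply this at $O(h)$ points of spacing at most one. Between them, monotonicity of the count adds an error of at most $2$. So $\sup|\beta|>a$ has probability at most $Che^{-(\ln R)^2/12}$.
- At most $m_i\delta/\rho$ pairs of sites are closer than $\delta$, and each pair is chosen with probability at most $4\rho^2$. So a close pair occurs with probability at most $12h\delta$.
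- At most $4\delta/\rho$ sites are closer than $\delta$ to an endpoint, and each is chosen with probability at most $2\rho$. This contributes at most $8\delta$.

Each cell is therefore regular with probability at least $e^{-1/R}$.

Condition further on all cells being regular. Reflection of a cell about its midpoint permutes its sites and preserves regularity. It reverses the sign of the integral of $\beta$ over that cell. The cell integrals are therefore independent symmetric random variables.

Group consecutive cells into blocks of $\lceil R\rceil$, the last block possibly being shorter. There are at most $J/R+1$ blocks. With probability at least $2^{-J/R-1}$, the integral of $\beta$ over each block has a nonpositive product with the sum of the preceding block integrals. In that case every partial sum is bounded in modulus by the largest modulus of a block integral, which is $O(aRh)$.

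By (16), we conclude the following. Given $E_w$, with probability at least $e^{-C\epsilon\tau}$, all cells are regular and
$$\Big|\int_I\beta\Big|\le CaRh\quad\text{for every arc }I. \tag{20}$$

*Step 4: These patterns are well conditioned.* Take a pattern with these properties, and take $y\in\mathcal K$ that rounds to $w$. By (18) and (20), the function $W-\bar y$ is bounded by $2a$, and its integral over any arc is bounded by $2aR^3$. Lemma 2 and (5) give
$$\operatorname{osc}u\le(1-\epsilon)R+Ca\ln R .$$
The pattern is $\delta$-separated. An arc $(x,x+1]$ contains $1+W(x+1)-W(x)\le3a$ of its points. Hence Theorem 2 gives
$$\ln\kappa(S)\le2(1-\epsilon)R+CR^{3/4}\ln^2R\le2R=\ln V,$$
where the last inequality holds because $\epsilon R\ge cR^{19/20}$ and $R$ is large.

Thus $\mathbb P(\kappa(S)\le V\mid E_w)\ge e^{-C\epsilon\tau}$ for every $w\in\mathcal W$. The events $E_w$ are disjoint, so (17) and (19) complete the proof. ∎

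## References

[1] M. Vaezi and F. Labeau, "Systematic DFT frames: Principle, eigenvalues structure, and applications," *IEEE Trans. Signal Process.*, vol. 61, 2013; arXiv:1207.6146.

[2] V. K. Goyal, J. Kovačević, and J. A. Kelner, "Quantized frame expansions with erasures," *Appl. Comput. Harmon. Anal.*, vol. 10, 2001.

[3] A. H. Barnett, "How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?" *SIAM Rev.*, vol. 64, 2022; arXiv:2004.09643.

[4] R. Shah and J. Urschel, "On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices," arXiv:2604.15135, 2026.

[5] J. Marzo and K. Seip, "The Kadets 1/4 theorem for polynomials," *Math. Scand.*, vol. 104, 2009.

[6] B. S. Pavlov, "Basicity of an exponential system and Muckenhoupt's condition," *Dokl. Akad. Nauk SSSR*, vol. 247, 1979.

[7] T. Alemany and S. Nitzan, "On the lower Riesz basis bound of exponential systems over an interval," arXiv:2501.11598, 2025.

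[8] G. H. Tucci and P. A. Whiting, "Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices," *J. Theoret. Probab.*, vol. 27, 2014; arXiv:1202.3184.

[9] M. Haikin and R. Zamir, "Analog coding of a source with erasures," in *Proc. IEEE Int. Symp. Inf. Theory*, 2016.

[10] A. A. Mogul'skii, "Small deviations in a space of trajectories," *Theory Probab. Appl.*, vol. 19, 1974.

[11] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge Univ. Press, 1959.

[12] H. L. Montgomery, "The analytic principle of the large sieve," *Bull. Amer. Math. Soc.*, vol. 84, 1978.

[13] W. V. Li and Q.-M. Shao, "Gaussian processes: Inequalities, small ball probabilities and applications," in *Handbook of Statistics*, vol. 19. North-Holland, 2001.

[14] A. I. Sakhanenko, "Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed," *Trudy Inst. Mat. (Novosibirsk)*, vol. 3, 1984.

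[15] A. N. Borodin and P. Salminen, *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed. Birkhäuser, 2002.

[16] T. M. Chien, "Upper bound on the efficiency of dc-constrained codes," *Bell Syst. Tech. J.*, vol. 49, 1970.

[17] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, vol. 158, 2003.

[18] K. A. S. Immink, *Codes for Mass Data Storage Systems*, 2nd ed. Shannon Foundation, 2004.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
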